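# On the Dependence of Gaussian Kernel Eigenvalues on the Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mercer eigenvalues of a kernel depend on the distribution of the data. For the Gaussian kernel on the unit cube, this dependence is usually controlled through the extreme values of the density.

This paper determines it exactly in the limit. For every dimension, every width and every probability measure $P$, the ratio of the $\ell$th eigenvalue under $P$ to the $\ell$th eigenvalue under the product arcsine law $\nu$ converges to $\exp(-\mathrm{KL}(\nu\,\|\,P))$. We also obtain an explicit asymptotic formula for the individual eigenvalues, including the constant. As an application, we locate the error made when kernel functions are approximated in the range of the integral operator.

**Keywords:** Gaussian kernel · Mercer eigenvalues · Szegő's theorem · low rank approximation

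## 1 Introduction

This paper studies the Gaussian kernel $k(x,y)=e^{-\sigma\|x-y\|^2}$ on $[0,1]^d$. A design measure $P$ determines the operator $L_kf=\int k(\cdot,y)f(y)\,P(dy)$ on $L^2(P)$, with eigenvalues $\mu_1(P)\ge\mu_2(P)\ge\cdots$. These numbers govern low rank approximation and the effective dimension in regression.

Dommel and Pichler [4] need a lower bound on the eigenvalues in order to bound the eigenfunctions. They prove one of order $\exp(-c\,\ell^{2/d})$ for the uniform design and transfer it to a density $p$ at the cost of a factor $p_{\min}^2/p_{\max}^2$ [4, Lemmas 3.6 and B.4]. We ask what the true factor is: *which feature of the design do the small eigenvalues detect?*

They detect a single number. Let $\kappa_\ell$ be the $\ell$th largest of the numbers $(\sigma/8)^{|\alpha|}/\alpha!$, $\alpha\in\mathbb N_0^d$, and let $\nu(dx)=\prod_i dx_i/\bigl(\pi\sqrt{x_i(1-x_i)}\bigr)$ be the arcsine law. We prove that

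$$\lim_{\ell\to\infty}\frac{\mu_\ell(P)}{\kappa_\ell}=\Bigl(\frac\pi2\,e^{-\sigma/4}\Bigr)^d\exp\int\ln p\;d\nu,\tag{1.1}$$

where $p$ is the Lebesgue density of the absolutely continuous part of $P$. There is no assumption on $P$. The density may vanish or be unbounded, and a singular part is allowed.

Geometric means are familiar from determinants, that is, from products of eigenvalues. Formula (1.1) concerns each eigenvalue separately. For $d\ge2$, a growing number of eigenvalues have comparable size, and a change of the design mixes their eigenfunctions. The corresponding statement is in fact false for some analytic product kernels (Remark 4.3). The proof uses the convexity of $\alpha\mapsto\ln\alpha!$ and the way its values are spread out.

**Related literature.** Widom [13] finds exact eigenvalue asymptotics for kernels of finite smoothness, where the design enters through the integral of a power of $p$. For kernels as smooth as the Gaussian, his univariate results describe $\ln\mu_\ell$. Belkin [2] gives upper bounds that do not depend on the design. Kühn [9] and Janz, Akhavan and Tsybakov [6] obtain the orders of the metric entropy and of the maximal effective dimension. Karvonen and Suzuki [7] determine univariate minimal errors up to subexponential factors. None of these scales resolves a constant factor in $\mu_\ell$. Barthelmé and Usevich [1] obtain exact constants in a different limit, $\sigma\to0$ with fixed index.

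In one complex variable, geometric means occur in Parfenov's asymptotics for the singular numbers of embeddings of analytic functions [10]. The case $d=1$ of (1.1) is of this classical type. We know of no such result in several variables.

We use the multivariate Szegő theorem of Helson and Lowdenslager [5], and the technique of perturbing counting functions from Birman and Solomjak [3]. The commutator identity in Section 3.1 is a variant of the virial theorem. The counterexample in Remark 4.3 follows the splitting of eigenvalue clusters studied by Weinstein [12].

**Outline of the paper.** Section 2 expands the kernel in Chebyshev polynomials and describes the reference spectrum. Section 3 analyzes a change of the design, first for smooth densities and then in general. Section 4 derives (1.1) and its consequences, and Section 5 summarizes. The appendices prove the lemmata of Section 2.

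## 2 The Gaussian kernel

Throughout, $d$ and $\sigma$ are fixed. Constants $c,C>0$ may depend on them and on the objects fixed in the respective statement.

We write $n(s;X)$ for the number of singular values of a compact operator $X$ that exceed $s$. Ky Fan's inequalities [3, Chapter 11] state that

$$n(s+s';X+Y)\le n(s;X)+n(s';Y),\qquad n(ss';XY)\le n(s;X)+n(s';Y).\tag{2.1}$$

### 2.1 Chebyshev coordinates

Substitute $x_i=(1-\cos\theta_i)/2$. This maps the normalized Haar measure $d\theta$ on the torus $\mathbb T^d$ to $\nu$. Measures on the cube correspond to *even* measures on $\mathbb T^d$, those invariant under each reflection $\theta_i\mapsto-\theta_i$.

Let $\rho$ be the even measure corresponding to $\exp\bigl(-\frac\sigma2\sum_i(1-2x_i)^2\bigr)P(dx)$. Expanding the square in $k$ shows that the $\mu_\ell(P)$ are the eigenvalues on $L^2(\rho)$ of the kernel

$$\tilde k(\theta,\theta')=\exp\Bigl(\frac\sigma2\sum_i\cos\theta_i\cos\theta_i'\Bigr).$$

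For a finite measure $\rho$ with absolutely continuous part $v\,d\theta$, put $g(\rho)=\int\ln v\,d\theta\in[-\infty,\infty)$. The univariate arcsine density equals $2/(\pi|\sin\theta|)$ and has geometric mean $4/\pi$. For the measure above we therefore have

$$g(\rho)=\int\ln p\,d\nu+d\ln\frac\pi4-\frac{d\sigma}4.\tag{2.2}$$

Set $\chi_0=1$, $\chi_a(\theta)=\sqrt2\cos a\theta$ and $\chi_\alpha(\theta)=\prod_i\chi_{\alpha_i}(\theta_i)$. This orthonormal basis of the even functions identifies $\ell^2(\mathbb N_0^d)$ with the even sequences in $\ell^2(\mathbb Z^d)$.

Fix an even function $h\in C^2(\mathbb R)$ with $h(0)=0$, $h''>0$ and

$$h(a)=\ln\Gamma(a+1)+a\ln(8/\sigma)-\ln2\qquad\text{for }a\ge a_0 .$$

It exists for large $a_0$, because the right-hand side then satisfies $0<h(a_0)<a_0h'(a_0)$. Note that

$$h'(a)=\ln(8a/\sigma)+O(1/a)\quad(a\to\infty),\qquad h''(a)\asymp\frac1{1+|a|}.\tag{2.3}$$

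Define $E(\xi)=\sum_ih(\xi_i)$ on $\mathbb R^d$, and let $M$ be the diagonal operator with entries $e^{-E(\alpha)}$.

**Lemma 2.1 (Triangular factorization).** *There is an operator $U$ on $\ell^2(\mathbb N_0^d)$ with $c\le UU^*\le C$ such that*

$$\tilde k(\theta,\theta')=\sum_{\alpha,\beta}\bigl(M^{1/2}UU^*M^{1/2}\bigr)_{\alpha\beta}\,\chi_\alpha(\theta)\chi_\beta(\theta').$$

*It satisfies $U_{\beta\alpha}=0$ unless $\beta\ge\alpha$ componentwise, and $U_{\alpha\alpha}\to1$ as $\min_i\alpha_i\to\infty$.*

*Proof.* See Appendix A. ∎

Consequently, the $\mu_\ell(P)$ are the squared singular values of

$$J_{\rho,U}\colon\ell^2(\mathbb N_0^d)\to L^2(\rho),\qquad u\mapsto\sum_\alpha e^{-E(\alpha)/2}(Uu)_\alpha\,\chi_\alpha .$$

We study the counting function $N(t;\rho,U)=n(e^{-t/2};J_{\rho,U})$, and also its version with the identity $I$ in place of $U$. The reference case is

$$N_0(t)=N(t;d\theta,I)=\#\{\alpha\in\mathbb N_0^d:E(\alpha)<t\}.$$

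### 2.2 The reference spectrum

For large $T$, the convex body $K_T=\{E\le T\}$ lies between two centered balls with radii of order $r=T/\ln T$. Put $\Lambda_T=K_T\cap\mathbb Z^d$. The number of eigenvalues per unit of $T$ is measured by

$$D=D(T)=\frac{r^{d-1}}{\ln T}\quad(d\ge2),\qquad D=1\quad(d=1).$$

Since $D(T+s)\sim D(T)$ for fixed $s$, we often omit the argument.

Let $\|\cdot\|_T$ be the norm with unit ball $K_T$, and put $b(\xi)=T(\|\xi\|_T-1)$. Convexity and $E(0)=0$ give

$$E-T\le b\le0\qquad\text{on }K_T.\tag{2.4}$$

**Lemma 2.2 (Affine pieces).** *For large $T$, there are a partition of $\Lambda_T$ into sets $\Gamma_j$ and affine functions $b_j$ with $b_j\le b$ on $\mathbb R^d$ and $b\le b_j+C$ on $\Gamma_j$, such that*

$$\sum_jm_j\le CD,\qquad\text{where }m_j=\sup_{u\in\mathbb R}\#\{\alpha\in\Gamma_j:u\le b_j(\alpha)\le u+1\}.$$

For $Z\subset\mathbb Z^d$, define

$$\operatorname{dens}Z=\limsup_{T\to\infty}\frac{\#\{\alpha\in Z:T-1<E(\alpha)\le T\}}{D(T)}.$$

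Two kinds of indices are exceptional, those close to a coordinate hyperplane and the resonant ones:

$$Y_L=\{\alpha:\min_i|\alpha_i|\le L\},\qquad Z_{\gamma,\delta}=\{\alpha:|E(\alpha+\gamma)-E(\alpha)|<\delta\}.$$

**Lemma 2.3 (Lattice points).**

1. *$\operatorname{dens}\mathbb Z^d<\infty$.*
2. *$\operatorname{dens}Y_L=0$ for every $L$.*
3. *$\operatorname{dens}Z_{\gamma,\delta}\to0$ as $\delta\to0$, for every $\gamma\in\mathbb Z^d\setminus\{0\}$.*
4. *For every $\delta>0$ there is $c_\delta>0$ such that $N_0(t+\delta)\ge N_0(t)+\lfloor c_\delta D(t)\rfloor$ for large $t$.*

Both lemmata are proved in Appendix B. Summation over unit shells gives

$$\limsup_{t\to\infty}\frac1{D(t)}\sum_{\alpha\in Z}e^{-|E(\alpha)-t|}\le C\operatorname{dens}Z.\tag{2.5}$$

## 3 Change of the design measure

By Lemma 2.3(4), an error $o(D)$ in the counting function changes an eigenvalue only by a factor $1+o(1)$. This section computes $N(t;\rho,U)$ to that accuracy.

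### 3.1 Smooth densities

**Proposition 3.1 (Smooth densities).** *Let $\phi$ be a real, even trigonometric polynomial with mean $g$, and let $\varepsilon>0$. Then, as $t\to\infty$,*

$$N_0(t+g-\varepsilon)-o(D)\le N(t;e^\phi d\theta,I)\le N_0(t+g+\varepsilon)+o(D).$$

*Proof.* By scaling we may assume $g=0$. For $\tau\in[0,1]$, let $A=A_\tau$ be multiplication by $e^{\tau\phi}$, acting on Fourier coefficients in $\ell^2(\mathbb Z^d)$. Let $\mu_j(\tau)$ be the ordered eigenvalues of $M^{1/2}A_\tau M^{1/2}$ on the even sequences.

We have $|\ln\mu_j(\tau)-\ln\mu_j(0)|\le\|\phi\|_\infty$. Thus only the indices in

$$\mathcal J=\{j:|\ln\mu_j(0)+t|\le\|\phi\|_\infty\}$$

can cross the level $e^{-t}$, and $|\mathcal J|\le CD$. It suffices to prove

$$\sum_{j\in\mathcal J}|\ln\mu_j(1)-\ln\mu_j(0)|=o(D).\tag{3.1}$$

*The derivative.* By analytic perturbation theory [8, Chapter VII], the $\mu_j$ are continuous and piecewise analytic. For almost every $\tau$ there are orthonormal eigenvectors $u_j$ such that

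$$\frac{\mu_j'}{\mu_j}=\sum_{\gamma\ne0}\hat\phi(\gamma)\,\langle\Theta_\gamma f_j,Af_j\rangle,\qquad f_j=\mu_j^{-1/2}M^{1/2}u_j,\tag{3.2}$$

where $(\Theta_\gamma f)(\alpha)=f(\alpha+\gamma)$. The eigenvalue equation reads $Af_j=\mu_j^{1/2}M^{-1/2}u_j$.

The $f_j$ are orthonormal for $\langle A\cdot,\cdot\rangle$. Bessel's inequality therefore bounds both $\sum_j|f_j(\alpha)|^2$ and $\sum_j|(Af_j)(\alpha)|^2$ by $C$. It follows that

$$\sum_{j\in\mathcal J}|u_j(\alpha)|^2\le Ce^{-|E(\alpha)-t|}.\tag{3.3}$$

*A commutator identity.* Fix $\gamma\neq0$, omit the index $j$, and put $\Delta(\alpha)=E(\alpha+\gamma)-E(\alpha)$. For a bounded real function $q$ on $\mathbb Z^d$,

$$\langle q\Theta_\gamma f,Af\rangle=\sum_\alpha q\,e^{-\Delta/2}\,u(\alpha+\gamma)\overline{u(\alpha)},\qquad\langle q\Theta_\gamma Af,f\rangle=\sum_\alpha q\,e^{\Delta/2}\,u(\alpha+\gamma)\overline{u(\alpha)}.$$

The two expressions differ by $\langle(Aq-qA)\Theta_\gamma f,f\rangle$. This is $O(\operatorname{Lip}q)$, because $A$ is convolution with a rapidly decreasing sequence and $\|f\|\le C$. Hence

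$$\langle\Theta_\gamma f,Af\rangle=\sum_\alpha\bigl[(1-q)e^{-\Delta/2}+q\,e^{\Delta/2}\bigr]u(\alpha+\gamma)\overline{u(\alpha)}+O(\operatorname{Lip}q).\tag{3.4}$$

*Choice of $q$.* The bracket vanishes for $q=1/(1-e^\Delta)$, and we regularize this function. Let $0<\delta\le1\le L$, and define three functions:

- $q_1(y)=\min(1,y^2/\delta^2)/(1-e^y)$, which is bounded and Lipschitz;
- $q_2(y)$, equal to $1$ for $y\le-L$, to $0$ for $y\ge L$, and linear in between;
- $\zeta$, a function of $\min_i|\alpha_i|$ equal to $0$ up to $L$, to $1$ from $2L$ on, and linear in between.

Take $q=\zeta\,q_1(\Delta)+(1-\zeta)\,q_2(\Delta)$. By (2.3), $|\nabla\Delta(\xi)|\le C/(1+\min_i|\xi_i|)$, so $\operatorname{Lip}q\le C_\delta/L$.

For $q_1(\Delta)$, the bracket in (3.4) equals $e^{-\Delta/2}(1-\Delta^2/\delta^2)_+$. For $q_2(\Delta)$, it lies in $[0,e^{L/2}]$. Since the bracket is affine in $q$,

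$$|\langle\Theta_\gamma f,Af\rangle|\le C_\delta/L+2\|u\|_{\ell^2(Z_{\gamma,\delta})}+e^{L/2}\|u\|_{\ell^2(Y_{2L})}.$$

Sum over $j\in\mathcal J$ and use Cauchy–Schwarz, (3.3), (2.5) and Lemma 2.3(2). Uniformly in $\tau$,

$$\frac1D\sum_{j\in\mathcal J}|\langle\Theta_\gamma f_j,Af_j\rangle|\le\frac{C_\delta}L+C\sqrt{\operatorname{dens}Z_{\gamma,\delta}}+o(1).$$

Let $t\to\infty$, then $L\to\infty$, and finally $\delta\to0$. Integrating (3.2) over $\tau$ proves (3.1). ∎

### 3.2 Coefficients of low order

A *half-space* of $\mathbb Z^d$ is a set that is closed under addition, does not contain $0$, and contains exactly one of $\pm\gamma$ for each $\gamma\ne0$. The theorem of Helson and Lowdenslager ([5], [11, Section 8.3]) states that, for every half-space $\mathcal S$ and every finite measure $\rho$,

$$\inf\Bigl\{\int|1+f|^2d\rho:\ f\text{ a trigonometric polynomial with frequencies in }\mathcal S\Bigr\}=e^{g(\rho)}.\tag{3.5}$$

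Apply Gram–Schmidt in lexicographic order to the functions $e^{i\alpha\cdot\theta}$, with $\alpha$ in a finite set $Q$. By (3.5), their Gram matrix in $L^2(\rho)$ satisfies

$$\ln\det G_Q\ge|Q|\,g(\rho).\tag{3.6}$$

If the density is not bounded below, a polynomial of small norm may have large coefficients. We show that this effect is confined to few dimensions, beginning with an affine model. Write $f_c=\sum_\gamma c_\gamma e^{i\gamma\cdot\theta}$.

**Lemma 3.2 (Affine model).** *Let $0<v\le1$ with $\eta=-\int\ln v\,d\theta<\infty$, and let $\omega\in\mathbb R^d$. Define*

$$\psi(u)=\sup_c\frac{e^u|c_0|^2}{\int|f_c|^2v\,d\theta+\sum_\gamma e^{u+\omega\cdot\gamma}|c_\gamma|^2},$$

*where $c\ne0$ has finite support. Then $\psi$ is nondecreasing, and $\int_{-\infty}^{-a}\psi(u)\,du\le\eta+e^{-a}$ for all $a$.*

*Proof.* Monotonicity follows on dividing numerator and denominator by $e^u$.

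For a finite set $Q\ni0$, let $\psi_Q$ be the supremum over $c$ supported in $Q$. It increases with $Q$, and $\psi_Q(u)\ge\psi_0(u):=e^u/(1+e^u)$. For a cube $Q$, put $\Omega=\operatorname{diag}(e^{\omega\cdot\alpha})_{\alpha\in Q}$ and

$$F(u)=\ln\det(G_Q+e^u\Omega)-\ln\det(I+e^u\Omega),$$

where $G_Q$ belongs to $v\,d\theta$. Every positive definite matrix $H$ satisfies $(H^{-1})_{\alpha\alpha}=\sup_c|c_\alpha|^2/\langle Hc,c\rangle$. Since $|f_c|$ is unchanged when $c$ is translated, we obtain

$$F'(u)=\sum_{\alpha\in Q}(\psi_{Q-\alpha}-\psi_0)(u+\omega\cdot\alpha).$$

Now $F(\infty)=0$, and $F(-\infty)\ge-|Q|\eta$ by (3.6). Therefore

$$\frac1{|Q|}\sum_{\alpha\in Q}\int_{\mathbb R}(\psi_{Q-\alpha}-\psi_0)\,du\le\eta.$$

As the cube grows, a given finite set $Q'\ni0$ lies in $Q-\alpha$ for a proportion of the indices $\alpha$ tending to one. All integrands are nonnegative, so $\int(\psi_{Q'}-\psi_0)\le\eta$. Monotone convergence gives $\int(\psi-\psi_0)\le\eta$, and the assertion follows from $\psi_0(u)\le e^u$. ∎

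For a measure $\rho$ with absolutely continuous part $v\,d\theta$, put

$$\eta_\rho(a)=\int(-\ln v-a)_+\,d\theta .$$

If $g(\rho)>-\infty$, then $\eta_\rho(a)\to0$ as $a\to\infty$.

**Proposition 3.3 (Control of the coefficients).** *Let $g(\rho)>-\infty$, $a\ge1$ and $T\ge T_0$. On a subspace of $\mathbb C^{\Lambda_T}$ of codimension at most $C(\eta_\rho(a)+e^{-a})D$,*

$$\sum_{\alpha\in\Lambda_T}e^{(E(\alpha)-T)/2}|c_\alpha|^2\le e^{2a}\int|f_c|^2d\rho .$$

*The constants $C$ and $T_0$ depend only on $d$ and $\sigma$.*

*Proof.* Let $G$ be the Gram matrix on $\Lambda_T$ for the weight $\tilde v=\min(1,e^av)$, which satisfies $-\int\ln\tilde v\,d\theta=\eta_\rho(a)$. Put

$$B=\operatorname{diag}\bigl(e^{b(\alpha)/2-a}\bigr),\qquad X=B^{1/2}(G+B)^{-1}B^{1/2}.$$

Then $X_{\alpha\alpha}=\sup_cB_{\alpha\alpha}|c_\alpha|^2/\langle(G+B)c,c\rangle$.

For $\alpha\in\Gamma_j$, use $b\ge b_j$ in the denominator and $b(\alpha)\le b_j(\alpha)+C$ in the numerator. This gives

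$$X_{\alpha\alpha}\le C\,\psi_j\bigl(b_j(\alpha)/2-a\bigr),$$

where $\psi_j$ is the function of Lemma 3.2 for $\tilde v$ and $\omega=\nabla b_j/2$. Since $b_j\le0$ on $\Gamma_j$ and $\psi_j$ is nondecreasing, Lemmata 2.2 and 3.2 yield

$$\operatorname{trace}X\le C\sum_jm_j\sum_{i\ge0}\psi_j(-a-i/2)\le C\sum_jm_j\int_{-\infty}^{1/2-a}\psi_j\,du\le C(\eta_\rho(a)+e^{-a})D.$$

At most $2\operatorname{trace}X$ eigenvalues of $X$ exceed $1/2$. On a subspace of at most this codimension we thus have $\langle Bc,c\rangle\le\langle Gc,c\rangle\le e^a\int|f_c|^2d\rho$. The assertion follows with (2.4). ∎

### 3.3 Coefficients near the threshold

Fix $s>0$ and let $W=\Lambda_T\setminus\Lambda_{T-s}$. Let $G$ be the Gram matrix on $\Lambda_T$ in $L^2(\rho)$, and let $S_\rho=\bigl((G^{-1})_{WW}\bigr)^{-1}$ be its Schur complement. The form of $S_\rho$ is the minimum of $\int|f_c|^2d\rho$ over all $c\in\mathbb C^{\Lambda_T}$ with prescribed values on $W$. In particular, $S_\rho$ increases with $\rho$.

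**Lemma 3.4 (Determinant of a shell).** *If $g(\rho)>-\infty$, then $\ln\det S_\rho=|W|\,g(\rho)+o(D)$ as $T\to\infty$.*

*Proof.* Order $\Lambda_T$ by increasing $E$. Then $\det S_\rho=\prod_{\alpha\in W}\pi_\alpha$, where $\pi_\alpha$ is the squared distance in $L^2(\rho)$ from $e^{i\alpha\cdot\theta}$ to the span of its predecessors.

Let $\mathcal S_\alpha$ be the half-space defined by $\nabla E(\alpha)\cdot\gamma<0$, with ties broken lexicographically. If $\alpha+\gamma$ precedes $\alpha$, then $\gamma\in\mathcal S_\alpha$ by strict convexity. Thus (3.5) gives

$$e^{g(\rho)}\le\pi_\alpha\le\rho(\mathbb T^d).$$

Let $\varepsilon>0$. The half-spaces form a compact subset of $\{0,1\}^{\mathbb Z^d}$, and those containing a given finite set form an open subset. Hence there is $L$ such that, for every half-space, the frequencies $|\gamma|\le L$ suffice to achieve a value below $e^{g(\rho)+\varepsilon}$ in (3.5).

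Suppose that $\alpha\notin Z_{\gamma,\delta}$ for all $0<|\gamma|\le L$, and that $\min_i|\alpha_i|$ is large in terms of $L$ and $\delta$. For $\gamma\in\mathcal S_\alpha$ with $|\gamma|\le L$, Taylor's formula and (2.3) give $E(\alpha+\gamma)-E(\alpha)<\delta$. This difference is then at most $-\delta$, so $\alpha+\gamma$ precedes $\alpha$. Consequently $\pi_\alpha\le e^{g(\rho)+\varepsilon}$.

By Lemma 2.3, we have $|W|\le CD$, and the remaining indices in $W$ number at most $\varepsilon D$ if $\delta$ is small and $T$ is large. As $\varepsilon$ is arbitrary, the assertion follows. ∎

### 3.4 General measures

**Proposition 3.5 (Reduction to a smooth density).** *Let $\rho$ be a finite even measure with $g(\rho)>-\infty$, and let $0<\delta\le1$. There is a real, even trigonometric polynomial $\phi$ with mean $g(\rho)$ such that $\rho'=e^\phi d\theta$ satisfies, for large $t$,*

$$N(t-\delta;\rho',I)-\delta D\le N(t;\rho,U)\le N(t+\delta;\rho',I)+\delta D.$$

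*Proof.* We take for $\phi$ a Fejér mean of $\ln v$, whose order is chosen last. Jensen's inequality gives $\rho'(\mathbb T^d)\le\rho(\mathbb T^d)$ and $\eta_{\rho'}\le\eta_\rho$. The estimates in the first two steps therefore hold for both $(\rho,U)$ and $(\rho',I)$, with constants independent of that order.

Put $\varepsilon=\delta/6$. For $a\ge1$, let $T=t+a$ and $s=8a$. Let $\Lambda^+$ and $W^+$ be the parts of $\Lambda_T$ and $W$ in $\mathbb N_0^d$. The matrices $G$ and $S_\rho$ commute with the reflections. We restrict them to the even sequences, which does not increase any of the counts or codimensions used below. Subscripts denote sections of $U$ and $M$.

*Step 1: high orders.* Let $J^T$ be obtained from $J=J_{\rho,U}$ by keeping only the terms $\alpha\in\Lambda^+$. By (2.5),

$$\|J-J^T\|_{\mathrm{HS}}^2\le C\sum_{E(\alpha)>T}e^{-E(\alpha)}\le CDe^{-t-a},$$

and hence

$$n(e^{-t/2-a/4};J-J^T)\le Ce^{-a/2}D.\tag{3.7}$$

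The operator $U$ is triangular, and $E$ increases in each coordinate on $\mathbb N_0^d$. So the nonzero singular values of $J^T$ are those of the invertible matrix $G^{1/2}M_{\Lambda^+}^{1/2}U_{\Lambda^+}$. Moreover $U_{\Lambda^+}U_{\Lambda^+}^*=(UU^*)_{\Lambda^+}\ge c$.

*Step 2: low orders.* Let $\Pi$ be the coordinate projection onto $W^+$. Split the inverse of this matrix as

$$U_{\Lambda^+}^{-1}\,\Pi\,M_{\Lambda^+}^{-1/2}G^{-1/2}+Y,\qquad Y=U_{\Lambda^+}^{-1}(I-\Pi)M_{\Lambda^+}^{-1/2}G^{-1/2}.$$

On the subspace of Proposition 3.3,

$$\sum_{\alpha\in\Lambda_{T-s}}e^{E(\alpha)}|c_\alpha|^2\le e^{T-s/2+2a}\langle Gc,c\rangle=e^{t-a}\langle Gc,c\rangle .$$

Therefore

$$n(Ce^{t/2-a/2};Y)\le C(\eta_\rho(a)+e^{-a})D.\tag{3.8}$$

The range of $\Pi$ is invariant under $U_{\Lambda^+}$, and $(G^{-1})_{WW}=S_\rho^{-1}$. The first summand thus has the same nonzero singular values as

$$X=U_{W^+}^{-1}M_{W^+}^{-1/2}S_\rho^{-1/2}.$$

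Now fix $a$ sufficiently large in terms of $\varepsilon$ and $\rho$. For large $t$ and $|t'-t|\le1$, inequalities (2.1), (3.7) and (3.8) give

$$|\Lambda^+|-n(e^{(t'-\varepsilon)/2};X)-\varepsilon D\le N(t';\rho,U)\le|\Lambda^+|-n(e^{(t'+\varepsilon)/2};X)+\varepsilon D.\tag{3.9}$$

The same holds for $(\rho',I)$ with $X'=M_{W^+}^{-1/2}S_{\rho'}^{-1/2}$.

*Step 3: comparison in the shell.* We have

$$X=U_{W^+}^{-1}\,X'\,S_{\rho'}^{1/2}S_\rho^{-1/2}.$$

We claim that both outer factors and their inverses have at most $\varepsilon D$ singular values above $e^\varepsilon$.

Let $\alpha\in W^+$ with $\min_i\alpha_i$ sufficiently large. Every $\beta\ge\alpha$ other than $\alpha$ then satisfies $E(\beta)>E(\alpha)+s$, so $\beta\notin W^+$. By Lemmata 2.1 and 2.3(2), $U_{W^+}$ differs by rank $o(D)$ from a diagonal matrix with entries in $[e^{-\varepsilon},e^\varepsilon]$. The same is then true of its inverse.

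For the other factor, put $\rho_+=\rho+(e^\phi-v)_+\,d\theta$. This measure dominates $\rho$ and $\rho'$, so $S_{\rho_+}$ dominates $S_\rho$ and $S_{\rho'}$. On the full lattice, all singular values of $S_{\rho_+}^{1/2}S_\rho^{-1/2}$ are at least one. Lemma 3.4 controls their product and gives

$$n(e^\varepsilon;S_{\rho'}^{1/2}S_\rho^{-1/2})\le n(e^\varepsilon;S_{\rho_+}^{1/2}S_\rho^{-1/2})\le\frac{|W|\,\|\phi-\ln v\|_{L^1}+o(D)}{2\varepsilon}.$$

The same bound holds with $\rho$ and $\rho'$ interchanged. Since $|W|\le CsD$, a Fejér mean of sufficiently high order proves the claim.

By (2.1), it follows that $n(e^{2\varepsilon}y;X')\le n(y;X)+2\varepsilon D$ for all $y>0$, and likewise with $X$ and $X'$ interchanged. Inserting this in (3.9) proves the assertion with shift $6\varepsilon=\delta$ and error $4\varepsilon D$. ∎

## 4 Main results

### 4.1 Asymptotics of the eigenvalues

**Theorem 4.1 (Limit of the individual eigenvalues).** *Let $d\ge1$ and $\sigma>0$. Let $P$ be any Borel probability measure on $[0,1]^d$, and let $p$ be the density of its absolutely continuous part. Then*

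$$\lim_{\ell\to\infty}\frac{\mu_\ell(P)}{\kappa_\ell}=\Bigl(\frac\pi2\,e^{-\sigma/4}\Bigr)^d\exp\int\ln p\,d\nu,$$

*with $e^{-\infty}=0$. In particular,*

$$\lim_{\ell\to\infty}\frac{\mu_\ell(P)}{\mu_\ell(\nu)}=e^{-\mathrm{KL}(\nu\,\|\,P)},\tag{4.1}$$

*where $\mathrm{KL}(\nu\,\|\,P)=-\int\ln(dP_{\mathrm{ac}}/d\nu)\,d\nu$ is the Kullback–Leibler divergence.*

*Proof.* Let $\rho$ be as in Section 2.1, and suppose first that $g=g(\rho)>-\infty$. By Propositions 3.1 and 3.5, for every small $\delta$ and all large $t$,

$$N_0(t+g-2\delta)-2\delta D\le N(t;\rho,U)\le N_0(t+g+2\delta)+2\delta D.$$

Given $\varepsilon>0$, choose $\delta\le\min(\varepsilon,c_\varepsilon/4)$. The counting functions are integers, so Lemma 2.3(4) gives

$$N_0(t+g-3\varepsilon)\le N(t;\rho,U)\le N_0(t+g+3\varepsilon).$$

Hence $\mu_\ell(P)\sim e^{g-E_\ell}$, where $E_\ell$ is the $\ell$th smallest value of $E$ on $\mathbb N_0^d$.

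The numbers $e^{-E(\alpha)}$ and $2^d(\sigma/8)^{|\alpha|}/\alpha!$ agree outside $Y_{a_0}$, and their ratio is bounded above and below. By Lemma 2.3(2), their counting functions differ by $o(D)$. The same argument therefore gives $e^{-E_\ell}\sim2^d\kappa_\ell$. Thus $\mu_\ell(P)/\kappa_\ell\to2^de^g$, which is the assertion by (2.2).

If $g(\rho)=-\infty$, apply this conclusion to $\rho+\varepsilon\,d\theta$. The eigenvalues increase with the measure, and $g(\rho+\varepsilon\,d\theta)\to-\infty$ as $\varepsilon\to0$. So the limit is zero.

Dividing by the result for $P=\nu$ gives (4.1). ∎

**Remark 4.2.** The factor $p_{\min}^2/p_{\max}^2$ in [4, Lemma B.4] is replaced asymptotically by the exact value $\exp\int\ln p\,d\nu$, which does not depend on the width $\sigma$. The limit in (4.1) equals $(\pi/4)^d$ for the uniform design, and it equals $1$ only for $P=\nu$. Thus every design $P\ne\nu$ satisfies $\mu_\ell(P)<\mu_\ell(\nu)$ for all large $\ell$. The ratio of the optimal rank-$\ell$ trace errors $\sum_{j>\ell}\mu_j$ has the same limit, so the arcsine law is the unique asymptotically hardest design for low rank approximation.

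**Remark 4.3.** For $d\ge2$, analyticity and product structure of a kernel do not imply (4.1). On the square, consider the kernel $\sum_\alpha2^{-|\alpha|}\chi_\alpha\otimes\chi_\alpha$, with native space $\mathcal H$, and the design

$$P=(1+\varepsilon\cos\theta_1\cos\theta_2)\,\nu,\qquad\varepsilon=1/20.$$

For $m\ge3$, let $u=(\chi_{(1,m-1)}+\chi_{(2,m-2)})/\sqrt2$, so that $\int u^2\cos\theta_1\cos\theta_2\,d\theta=1/4$. Let $f$ be a polynomial of total degree less than $m$, and put $y=\|f\|_{L^2(\nu)}$. For $s\in\mathbb R$,

$$\begin{aligned}\|f+su\|_{L^2(P)}^2&\ge(1-\varepsilon)y^2-2\varepsilon|s|y+(1+\varepsilon/4)s^2\\&\ge(1+\varepsilon/8)(y^2/2+s^2)\ \ge\ (1+\varepsilon/8)\,2^{-m}\|f+su\|_{\mathcal H}^2 .\end{aligned}$$

For $\ell=1+m(m+1)/2$, the min-max principle gives $\mu_\ell(P)\ge(1+\varepsilon/8)\mu_\ell(\nu)$, whereas $e^{-\mathrm{KL}(\nu\|P)}<1$. For this kernel, the indices in the positive quadrant are resonant in the direction $\gamma=(1,-1)$.

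### 4.2 Approximation of the point evaluation function

The central problem in [4] is to approximate $k_x=k(x,\cdot)$ by $L_kw_\lambda^x$, where $w_\lambda^x$ minimizes

$$\lambda\|w\|_{L^2(P)}^2+\|L_kw-k_x\|_k^2 .$$

Here $\|\cdot\|_k$ is the norm of the reproducing kernel Hilbert space. Differentiating Theorem 4.1 with respect to the design shows where the error $R_\lambda(x)=\|L_kw_\lambda^x-k_x\|_k^2$ is located.

**Theorem 4.4 (Arcsine law for the error).** *If $\mathrm{KL}(\nu\,\|\,P)<\infty$, then every Borel set $B\subset[0,1]^d$ satisfies*

$$\lim_{\lambda\downarrow0}\frac{\int_BR_\lambda\,dP}{\int R_\lambda\,dP}=\nu(B).$$

*Proof.* For $|\tau|\le1/2$, let $P_\tau=(1+\tau\mathbf 1_B)P$ and $\Sigma_\tau=\int k_x\otimes k_x\,P_\tau(dx)$. Put $\mu_\ell=\mu_\ell(P)$ and $\vartheta_\ell=\mu_\ell(P_\tau)/\mu_\ell$. Then $|\vartheta_\ell-1|\le|\tau|$. Theorem 4.1 extends to finite measures by scaling, and it gives $\vartheta_\ell\to(1+\tau)^{\nu(B)}$.

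The function $F(\tau)=\operatorname{trace}\Sigma_\tau(\lambda+\Sigma_\tau)^{-1}$ is concave. Since $k_x-L_kw_\lambda^x=\lambda(\lambda+\Sigma_0)^{-1}k_x$, we have

$$F'(0)=\frac1\lambda\int_BR_\lambda\,dP,\qquad z:=\frac1\lambda\int R_\lambda\,dP=\sum_\ell z_\ell,\qquad z_\ell=\frac{\lambda\mu_\ell}{(\lambda+\mu_\ell)^2}.$$

Moreover,

$$F(\tau)-F(0)=\sum_\ell z_\ell(\vartheta_\ell-1)(1+O(\tau)),$$

uniformly in $\lambda$. As $\lambda\downarrow0$ we have $z/\lambda\to\infty$, so $z_\ell/z\to0$ for each fixed $\ell$. Therefore

$$\frac{F(\tau)-F(0)}z=\tau\,\nu(B)+O(\tau^2)+o(1).$$

By concavity, $F'(0)$ lies between the difference quotients at $\tau$ and $-\tau$. Letting $\lambda\downarrow0$ and then $\tau\to0$ proves the assertion. ∎

## 5 Summary

The small eigenvalues of the Gaussian kernel on the cube depend on the design, to leading order, only through $\mathrm{KL}(\nu\,\|\,P)$. This holds for the individual eigenvalues, in every dimension and for every probability measure. Whenever the divergence is finite, the error of the regularized kernel approximation is asymptotically distributed by the arcsine law.

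The proof gives no rate of convergence, and it uses the product structure of the cube.

## References

[1] S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42, 2021.

[2] M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. *COLT*, 2018.

[3] M. S. Birman and M. Z. Solomjak. *Spectral Theory of Self-Adjoint Operators in Hilbert Space*. Reidel, 1987.

[4] P. Dommel and A. Pichler. On the approximation of kernel functions. arXiv:2403.06731, 2024.

[5] H. Helson and D. Lowdenslager. Prediction theory and Fourier series in several variables. *Acta Math.* 99, 1958.

[6] D. Janz, A. Akhavan and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

[7] T. Karvonen and Y. Suzuki. Approximation in Hilbert spaces of the Gaussian and related analytic kernels. arXiv:2209.12473.

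[8] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

[9] T. Kühn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. *J. Complexity* 27, 2011.

[10] O. G. Parfenov. Asymptotics of singular numbers of imbedding operators for certain classes of analytic functions. *Math. USSR-Sb.* 43, 1982.

[11] W. Rudin. *Fourier Analysis on Groups*. Interscience, 1962.

[12] A. Weinstein. Asymptotics of eigenvalue clusters for the Laplacian plus a potential. *Duke Math. J.* 44, 1977.

[13] H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations, I and II. *Trans. Amer. Math. Soc.* 109, 1963, and *Arch. Rational Mech. Anal.* 17, 1964.

## A Factorization of the kernel

*Proof of Lemma 2.1.* By taking tensor products, it suffices to treat $d=1$. Let $I_j$ be the modified Bessel function of order $j$ at $\sigma/4$. Then

$$e^{(\sigma/4)\cos y}=\sum_{j\in\mathbb Z}I_je^{ijy},\qquad I_{-j}=I_j\sim\frac{(\sigma/8)^j}{j!}\quad(j\to\infty).$$

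We have $2\cos\theta\cos\theta'=\cos(\theta+\theta')+\cos(\theta-\theta')$. Hence the coefficient of $\chi_a\otimes\chi_{a+2j}$ in $\tilde k$ is $\epsilon_a\epsilon_{a+2j}I_{a+j}I_j$, where $\epsilon_0=1$ and $\epsilon_a=\sqrt2$ otherwise. Coefficients with indices of different parity vanish.

Write the coefficient matrix as $M^{1/2}VM^{1/2}$. For $j\ge0$, the quantity

$$\frac{a!\,(a+2j)!}{(a+j)!^2}=\prod_{i=1}^j\frac{a+j+i}{a+i}$$

is at most $4^j$ and tends to $1$ as $a\to\infty$. Therefore $0\le V_{a,a+2j}\le C2^jI_j$ and $V_{a,a+2j}\to I_j$. Since $\sum_j2^jI_j<\infty$, the matrix $V$ is a compact perturbation of the Toeplitz matrix $V_\infty$ with the positive symbol $e^{(\sigma/4)\cos2\theta}$.

Next, $V$ is positive and injective. The Taylor series of the exponential gives

$$\langle Vu,u\rangle=\sum_{m\ge0}\frac{(\sigma/2)^m}{m!}\Bigl|\sum_{a\le m}\langle\cos^m\theta,\chi_a\rangle\,e^{h(a)/2}u_a\Bigr|^2 .$$

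The rearrangement is justified because the coefficients of $\cos^m\theta$ are nonnegative and $V$ is bounded. The inner sums form a triangular system with nonzero diagonal, so they all vanish only for $u=0$. As the essential spectrum of $V$ is bounded away from zero, we conclude that $c\le V\le C$.

Let $V=UU^*$ be the Cholesky factorization. Then $U_{aa}^{-2}$ is the last diagonal entry of the inverse of the section $(V_{ij})_{i,j\le a}$. Reverse the order of the indices in these sections and extend them by the identity. They converge strongly to $V_\infty$ and have uniformly bounded inverses, so the inverses converge strongly as well. By (3.5) with $d=1$,

$$U_{aa}^{-2}\to(V_\infty^{-1})_{00}=\exp\Bigl(-\frac\sigma4\int\cos2\theta\,d\theta\Bigr)=1 .\qquad∎$$

## B Auxiliary lemmata on lattice points

*Proof of Lemma 2.2.* For $d=1$, split $\Lambda_T$ at the origin. On each part, $b$ is affine with slope of modulus $\asymp\ln T$, and the assertion follows.

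Let $d\ge2$, and put $R=\ln^3T$ and $\epsilon=\ln^{-2}T$.

*The partition.* Divide the unit sphere into cells of diameter at most $R/r$ and measure $\asymp(R/r)^{d-1}$. Call a cell *regular* if all its points $z$ satisfy

$$\min_i|z_i|\ge\epsilon\qquad\text{and}\qquad\bigl||z_1|-|z_2|\bigr|\ge\epsilon .$$

The other cells have total measure $O(\epsilon)$. Subdivide them into $O(\epsilon r^{d-1})$ *irregular* cells of diameter at most $1/r$. Let $\Gamma_j$ consist of the points of $\Lambda_T$ whose direction lies in the $j$th cell. The origin is assigned arbitrarily.

*The affine functions.* Choose $\xi_j\in\partial K_T$ over the $j$th cell and set

$$b_j(\xi)=\omega_j\cdot\xi-T,\qquad\omega_j=\frac{T\,\nabla E(\xi_j)}{\xi_j\cdot\nabla E(\xi_j)}.$$

This is a tangent plane of the convex function $b$, so $b_j\le b$. The denominator lies between $T$ and $CT$, by convexity and (2.3).

The radial projection of the sphere onto $\partial K_T$ is $Cr$-Lipschitz. Hence every $\xi\in\partial K_T$ over the $j$th cell is within distance $CR$ of $\xi_j$ if the cell is regular, and within distance $C$ otherwise. Since $E(\xi)=E(\xi_j)$, Taylor's formula and (2.3) bound

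$$b(\xi)-b_j(\xi)=\omega_j\cdot(\xi_j-\xi)$$

by $CR^2/(\epsilon r)=o(1)$ in the first case and by $C$ in the second. The function $b-b_j$ is positively homogeneous, so $b\le b_j+C$ on $\Gamma_j$.

*The counts.* On the set $\{\alpha\in\Gamma_j:u\le b_j(\alpha)\le u+1\}$, the norm $\|\alpha\|_T$ varies by $O(1/T)$. This set therefore has diameter $O(R)$ for a regular cell and $O(1)$ for an irregular one. In particular,

$$\sum_{j\text{ irregular}}m_j=O(\epsilon r^{d-1})=o(D).\tag{B.1}$$

Consider a regular cell, by symmetry in the positive orthant. Write $\omega=\omega_j$, with components $\omega^{(i)}$, and let $z$ be the direction of $\xi_j$. By (2.3),

$$\omega^{(2)}\asymp\ln T,\qquad\varkappa:=|\omega^{(1)}-\omega^{(2)}|\asymp|\ln(z_1/z_2)|\ge\epsilon .$$

There are $O(R^{d-2})$ choices of $\alpha_3,\dots,\alpha_d$. Given these, the number

$$\omega^{(2)}(\alpha_1+\alpha_2)+(\omega^{(1)}-\omega^{(2)})\alpha_1$$

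is confined to a unit interval, and $\alpha_1$ to an interval of length $O(R)$. So $\alpha_1+\alpha_2$ takes $O(1+R\varkappa/\ln T)=O(R\varkappa/\ln T)$ values. Each of them admits at most $1+1/\varkappa$ values of $\alpha_1$. Thus

$$m_j\le C\,\frac{R^{d-1}(1+\varkappa)}{\ln T}\le CD\int_{\text{cell }j}\bigl(1+\bigl|\ln|z_1/z_2|\bigr|\bigr)\,dz.\tag{B.2}$$

The integrand is integrable over the sphere. Summing (B.2) and adding (B.1) completes the proof. ∎

*Proof of Lemma 2.3.* For $d=1$, a unit shell contains at most two points when $T$ is large, and the sets $Y_L$ and $Z_{\gamma,\delta}$ are finite. Assertion (4) holds with $c_\delta=1/2$.

Let $d\ge2$. By (2.4), the shell $\{T-1<E\le T\}$ lies in $\{-1<b\le0\}$. It therefore contains at most $Cm_j$ points of $\Gamma_j$, which proves (1).

For large $T$, the points of $Y_L$ in the shell lie over irregular cells. So (2) follows from (B.1).

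For (3), only regular cells matter, again by (B.1). After reflecting both $\alpha$ and $\gamma$, we may assume that the cell is in the positive orthant. For $\alpha$ in the shell over this cell and any $z$ in the cell, (2.3) gives

$$E(\alpha+\gamma)-E(\alpha)=\Bigl(\sum_i\gamma_i\Bigr)\ln\frac{8\|\alpha\|_2}\sigma+\sum_i\gamma_i\ln z_i+o(1).$$

The second sum is $O(\ln\ln T)$. For large $T$, the condition $\alpha\in Z_{\gamma,\delta}$ therefore forces $\sum_i\gamma_i=0$ and places the cell in $\{z:|\sum_i\gamma_i\ln z_i|\le2\delta\}$. These sets decrease to a null set as $\delta\to0$. Assertion (3) now follows from (B.2).

For (4), let $r=t/\ln t$. There are at least $cr^{d-2}$ choices of $\alpha_3,\dots,\alpha_d\ge0$ with

$$t':=t-\sum_{i\ge3}h(\alpha_i)\ge t/2 .$$

Fix a small $\varepsilon>0$. For each choice, at least $c\varepsilon r/\ln t$ positive integers $a$ satisfy $t'-\varepsilon r\le2h(a)<t'$, and all of them are of order $r$.

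Put $H(j)=h(a+j)+h(a-j)$. For $1\le j\le a/2$, (2.3) gives

$$H(j)\ge H(0)+cj^2/r,\qquad H(j)-H(j-1)\le Cj/r .$$

The first $j$ with $H(j)\ge t'$ is thus at most $C\sqrt\varepsilon\,r$, and it satisfies $H(j)<t'+C\sqrt\varepsilon$. If $\varepsilon$ is small enough, the point $(a+j,a-j,\alpha_3,\dots,\alpha_d)$ has $t\le E<t+\delta$. These points are distinct, and there are at least $c\varepsilon D$ of them. ∎
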